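# Scenario Reduction and the Limits of Compression in Joint MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation in a joint Markov decision process (JMDP) tabulates mixed return moments, and the table of order $n$ has $|\mathcal S|^n|\mathcal A|^n$ entries. We determine how far this table can be compressed. Fix the order, the discount factor and the number of actions, and let $\rho=\min\{|\mathcal A|,\lfloor n/2\rfloor\}$. Every uniformly $\epsilon$-accurate representation needs $\Omega(|\mathcal S|\min\{1/\epsilon,|\mathcal S|^\rho\})$ bits, and this bound is attained up to logarithmic factors. The representation that attains it is another JMDP. Keeping $O(|\mathcal S|^\rho)$ scenarios per state preserves every moment up to order $n$ exactly, and keeping $O(\sqrt{\log|\mathcal S|}/\epsilon)$ preserves them to accuracy $\epsilon$. A similar budget preserves the laws of all action gaps. Finally, every monotone algorithm, including the existing dynamic program, needs $|\mathcal S|^{n-o(1)}$ operations to compute a single moment exactly. All bounds are unconditional.

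## 1 Introduction

A JMDP [Kaya et al., 2026a] couples the outcomes of the actions available at a state. The returns $Z(x)$ of a policy from different state-action pairs $x$ then have a joint law, with mixed moments

$$M(x_1,\dots,x_k)=\mathbb E\big[Z(x_1)\cdots Z(x_k)\big].\tag{1}$$

These determine, for example, the variance of the gap between two actions and the skewness of an allocation over several actions. Kaya et al. compute all moments up to order $n$ by joint iterative policy evaluation (JIPE-$n$).

**The cost of joint evaluation.** Marginal moments up to order $n$ take $n|\mathcal S||\mathcal A|$ numbers, whereas JIPE-$n$ stores on the order of $|\mathcal S|^n|\mathcal A|^n$. Kaya et al. therefore use low-rank and neural approximations already at $n=2$. This raises the question of how small an accurate representation can be.

**The role of one-step coupling.** Besides the full table, the obvious representation is a list of $\tilde O(\epsilon^{-2})$ joint samples of all returns. The better of the two takes $\tilde O(\min\{|\mathcal S|^n,|\mathcal S|/\epsilon^2\})$ bits. However, in the *one-step coupling regime* of Kaya et al., different states draw their outcomes independently. We show that this improves both terms, and we find the extent of the improvement.

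**Contribution and scope.** Fix $n\ge2$, $N=|\mathcal A|$ and $\gamma\in(0,1)$, and let $\rho=\min\{N,\lfloor n/2\rfloor\}$.

- **Optimal size.** The number of bits needed for uniform accuracy $\epsilon$ is
$$\tilde\Theta\big(\min\{|\mathcal S|^{\rho+1},\ |\mathcal S|/\epsilon\}\big),$$
where the tilde hides powers of $\log(|\mathcal S|/\epsilon)$. The lower bound holds for every encoding, including neural networks (Theorems 4.1 and 5.5).
- **Scenario reduction.** The upper bound comes from keeping few outcome tables at each state. For exact preservation, $\Theta(|\mathcal S|^\rho)$ are necessary and sufficient at every horizon. For accuracy $\epsilon$, $\tilde O(1/\epsilon)$ suffice, and this extends to gap laws (Theorems 5.3, 5.4 and 5.7).
- **Running time.** The exponent $n$ in the running time of JIPE-$n$ is optimal among exact monotone algorithms, even with two scenarios per state (Theorem 6.1).

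The model is known throughout. We make no claim about the number of samples needed to learn it.

## 2 Related Works

**Moment-based evaluation.** Recursions for marginal return moments go back to Sobel [1982], and Rowland et al. [2019] study which statistics admit such recursions. Kaya et al. [2026a] treat mixed moments. Kaya et al. [2026b] extend the theory to control, again with tables indexed by tuples of state-action pairs. Neither JMDP paper gives a lower bound on representation size.

**Sketches of joint laws.** For unrestricted joint laws, sampling is essentially optimal and the dependence on accuracy is $\epsilon^{-2}$. See Liberty et al. [2016] for Boolean moments and Alon and Klartag [2017] for inner products. The closest precedent for our rate is the $O(|\mathcal S|/\epsilon)$-size index of Tian and Xiao [2016] for SimRank, a meeting statistic of two random walks. It does not cover coupled actions or more than two walks.

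**Scenario reduction and equivalent models.** Reweighting a subset of scenarios [Dupačová et al., 2003] and matching moments [Høyland and Wallace, 2001] are standard in stochastic programming. Ng and Jordan [2000] evaluate policies on sampled scenarios. Grimm et al. [2020] and Kastner et al. [2023] study models that preserve values or marginal return statistics. Our tools are Tchakaloff's theorem and the method by which Phillips and Tai [2020] obtain kernel coresets from the theorem of Banaszczyk [1998]; see also Dwivedi and Mackey [2024]. The new step is Lemma 5.2, which makes both tools apply to the joint Bellman operator.

**Monotone computation.** Theorem 6.1 uses the clique bound of Schnorr [1976] and the lower-envelope argument of Jerrum and Snir [1982]. Its encoding borrows ideas from reductions of cliques to cycles [Lincoln et al., 2018] and to patterns of bounded width [Bringmann and Slusallek, 2021]. Akmal et al. [2024] give related reductions for disjoint paths.

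Overall, to our knowledge, neither the exponent $\lfloor n/2\rfloor+1$ nor the rate $1/\epsilon$ for general mixed return moments was previously known.

## 3 Preliminaries

Write $\mathcal X=\mathcal S\times\mathcal A$, $H=1/(1-\gamma)$ and $[k]=\{1,\dots,k\}$. Unless displayed, dependence on $n$, $N$ and $\gamma$ is absorbed in asymptotic notation.

**Definition 3.1 (JMDP and returns).** A *scenario* is an outcome table $u=(r_a,s'_a)_{a\in\mathcal A}\in([0,1]\times\mathcal S)^N$. A JMDP $\mathcal J$ assigns a scenario law $\mathcal J_s$ to each state $s$.

Fix a stationary policy $\pi$. At each time $t$, every state draws a scenario, independently across states and times. The pair $x=(s,a)$ reads from the scenario of $s$ its reward $R_t(x)=r_a$ and its successor $\Phi_t(x)=(s'_a,A')$. The action $A'\sim\pi(\cdot\mid s'_a)$ is drawn independently for each $x$ and $t$. The normalized return is

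$$Z(x)=(1-\gamma)\sum_{t\ge0}\gamma^tR_t(X_t)\in[0,1],\qquad X_0=x,\quad X_{t+1}=\Phi_t(X_t).$$

We call the trajectory $(X_t)$ a *branch*. Branches at the same state share a scenario. Branches at the same state-action pair coincide from then on, as in the second-moment operators of Kaya et al. [2026a,b].

The *moment table* $M$ consists of the numbers (1) for $k\in[n]$, with $M(\emptyset)=1$. It is a fixed point of the operator that JIPE-$n$ iterates:

$$(T_{\mathcal J}M)(x_{1:k})=\mathbb E\sum_{I\subseteq[k]}\gamma^{|I|}\Big(\prod_{i\notin I}(1-\gamma)R_0(x_i)\Big)M\big((\Phi_0(x_i))_{i\in I}\big).\tag{2}$$

A table is *$\epsilon$-accurate* if each entry is within $\epsilon$ of the corresponding entry of $M$.

**Definition 3.2 (Representation size).** $B(\epsilon)$ is the least $b$ for which there is a decoder from $\{0,1\}^b$ to tables whose range contains an $\epsilon$-accurate table for every $(\mathcal J,\pi)$ on $(\mathcal S,\mathcal A,\gamma)$. The decoder is otherwise unrestricted.

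**Definition 3.3 (Reduction).** A *$K$-reduction* of $\mathcal J$ is a JMDP $\mathcal J'$ in which each $\mathcal J'_s$ is supported on at most $K$ points of the support of $\mathcal J_s$. We write $K(\epsilon)$ for the least $K$ such that every $(\mathcal J,\pi)$ has a $K$-reduction whose moment table under $\pi$ is $\epsilon$-accurate.

## 4 A lower bound for every representation

A branch can detect where another branch went by waiting there and sharing its randomness. The following example uses $\rho$ branches to execute a scenario and $\rho$ more to identify it.

**Example 1.** Let $L=\lfloor(|\mathcal S|-2)/(2\rho+1)\rfloor$. There are two absorbing states $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere. For $i\in[\rho]$ and $j\in[L]$ there are two further states:

- At the *hub* $z_{i,j}$, a fair coin sends all actions to $\oplus$ or all actions to $\ominus$.
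- At the *probe* $y_{i,j}$, all actions lead to $z_{i,j}$.

There are also $L$ *senders*. Sender $s$ draws $U\in[L]^\rho$ from a law $p_s$, and action $a_i$ leads to $z_{i,U_i}$ for $i\in[\rho]$. All unspecified transitions lead to $\ominus$. The policy has no effect on the returns.

Let $\sigma_{i,j}\in\{\pm1\}$ be the coin of $z_{i,j}$ at time $1$, and put $\chi(x)=2\gamma^{-2}Z(x)-1$. Then $\chi(s,a_i)=\sigma_{i,U_i}$ and $\chi(y_{i,j},a_1)=\sigma_{i,j}$. Hence, for every $\mathbf j\in[L]^\rho$,

$$\mathbb E\prod_{i=1}^\rho\chi(s,a_i)\,\chi(y_{i,j_i},a_1)=\mathbb E\prod_{i=1}^\rho\sigma_{i,U_i}\sigma_{i,j_i}=p_s(\mathbf j).\tag{3}$$

The left side is an affine function of moments of order at most $2\rho\le n$. The absolute values of its coefficients sum to at most $\Lambda:=(1+2\gamma^{-2})^{2\rho}$.

An accurate table therefore reveals every scenario that is not too rare. Proofs for this section and the next are in Appendix A.

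**Theorem 4.1.** *Let $L\ge2$ and $0\le\epsilon\le1/(3\Lambda)$, and set $K_0=\lfloor\min\{1/(3\Lambda\epsilon),L^\rho/2\}\rfloor$. Then*

$$B(\epsilon)\ge LK_0\log_2(L^\rho/K_0),\qquad K(\epsilon)\ge K_0.$$

The second-moment function classes of Kaya et al. [2026a] consist of symmetric matrices of low rank. For these, a stronger bound holds.

**Proposition 4.2.** *In Example 1, let $\epsilon\le\gamma^2/8$. Every symmetric matrix that is entrywise within $\epsilon$ of the second-moment matrix has rank $\Omega(\min\{|\mathcal S|,\epsilon^{-2}\})$.*

Thus a tabulated feature map, or a list of joint return samples, needs $\Omega(|\mathcal S|\min\{|\mathcal S|,\epsilon^{-2}\})$ entries. We show next that the smaller bound of Theorem 4.1 is the attainable one.

## 5 Scenario reduction

We choose $\mathcal J'$ so that the original table $M$ nearly satisfies the Bellman equation of $\mathcal J'$. The first lemma adapts the residual certificate of Kaya et al. [2026a] to normalized returns.

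**Lemma 5.1.** *Let $\|M\|=\max_{k\in[n]}\max_{x_{1:k}}|M(x_{1:k})|/k$. If $M'$ is the moment table of $\mathcal J'$, then $\|M'-M\|\le H\|T_{\mathcal J'}M-M\|$.*

We now write this residual in terms of inner products. Let $Z$ be the collection of returns of the *original* model, and let $\langle f,g\rangle=\mathbb E[f(Z)g(Z)]$. Let $\mathcal P_d$ be the subspace of $L^2$ spanned by monomials in $Z$ of degree at most $d$. For a multiset $\alpha$ of actions and a scenario $u$, define

$$V_\alpha(u)=\sum_{b\in\mathcal A^{\mathcal A}}\ \prod_{a\in\mathcal A}\pi(b_a\mid s'_a)\ \prod_{a\in\alpha}\big((1-\gamma)r_a+\gamma Z(s'_a,b_a)\big).\tag{4}$$

This element of $\mathcal P_{|\alpha|}$ takes values in $[0,1]$, and $V_\emptyset=1$. Write $\mathcal J_sV_\alpha=\int V_\alpha(u)\,\mathcal J_s(du)$. For a tuple $\mathbf x$ of at most $n$ pairs, let $\alpha(\mathbf x,s)$ be the multiset of its actions at state $s$. There are $D=\binom{N+n}{n}$ multisets of size at most $n$.

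**Lemma 5.2.** *Order the states arbitrarily, and let*

$$C_{\mathbf x,s}=\prod_{\tilde s<s}\mathcal J'_{\tilde s}V_{\alpha(\mathbf x,\tilde s)}\ \prod_{\tilde s>s}\mathcal J_{\tilde s}V_{\alpha(\mathbf x,\tilde s)}.$$

*Then $C_{\mathbf x,s}$ lies in $\mathcal P_{n-|\alpha(\mathbf x,s)|}$, takes values in $[0,1]$, and*

$$(T_{\mathcal J'}M-M)(\mathbf x)=\sum_{s\text{ occurring in }\mathbf x}\big\langle(\mathcal J'_s-\mathcal J_s)V_{\alpha(\mathbf x,s)},\ C_{\mathbf x,s}\big\rangle.\tag{5}$$

The scenario at $s$ enters only the first argument of its inner product. This separation comes from one-step coupling, and it yields both reductions below.

### 5.1 Exact reduction

The two arguments in (5) have degrees summing to at most $n$, so one of them has degree at most $\lfloor n/2\rfloor$. This limits the number of linear constraints on $\mathcal J'_s$.

**Theorem 5.3.** *Every $(\mathcal J,\pi)$ has a $K$-reduction with exactly the same moment table, where $K\le1+D(1+n|\mathcal X|)^\rho$.*

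The bound does not involve $\gamma$. When $N\ge n$, the operator (2) involves $\Theta(|\mathcal S|^n)$ joint successor probabilities per state, yet $O(|\mathcal S|^{\lfloor n/2\rfloor})$ scenarios reproduce its fixed point.

### 5.2 Approximate reduction

Both arguments in (5) also have norm at most one. We can therefore select scenarios by vector balancing, which gives error of order $1/K$.

**Theorem 5.4.** *For every $K\ge1$, every $(\mathcal J,\pi)$ has a $K$-reduction whose moment table has entrywise error at most*

$$\frac{21\,n^{3/2}H\sqrt{D\ln(2|\mathcal X|+2)}}{K}.$$

Combining these results with Theorem 4.1 gives the main theorem.

**Theorem 5.5.** *Let $|\mathcal S|\ge4\rho+4$ and $0<\epsilon\le1/(3\Lambda)$, and put $\kappa=\min\{1/\epsilon,|\mathcal S|^\rho\}$. Then*

$$\Omega(|\mathcal S|\kappa)\le B(\epsilon)\le O\big(|\mathcal S|\kappa\log^{3/2}(|\mathcal S|/\epsilon)\big),\qquad \Omega(\kappa)\le K(\epsilon)\le O\big(\kappa\sqrt{\log|\mathcal S|}\big).$$

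*Moreover, $K(0)=\Theta(|\mathcal S|^\rho)$, and the set of all moment tables is semialgebraic of dimension $\Theta(|\mathcal S|^{\rho+1})$.*

For instance, third-order tables have only $\Theta(|\mathcal S|^2)$ degrees of freedom, the same order as second-order tables. Any entry can be estimated by simulating at most $n$ branches of the reduced model, without rebuilding the table.

**Remark 5.6 (Both hypotheses are needed).**

*One-step coupling.* Suppose that all states share one noise variable with $K$ values. The hub returns in Example 1 are then functions of a single draw, so their second-moment matrix has rank at most $K$. The proof of Proposition 4.2 forces $K=\Omega(\min\{|\mathcal S|,\epsilon^{-2}\})$.

*A fixed policy.* Let $N\ge2$ and $k=\min\{N,n\}$. Modify Example 1 to have $k$ groups of $\Theta(|\mathcal S|)$ hubs and uniform $p_s$. At each hub, let $a_1$ lead to $\oplus$ and all other actions to $\ominus$. Under the policy that plays $a_1$ exactly at $z_{1,j_1},\dots,z_{k,j_k}$, we have $M((s,a_1),\dots,(s,a_k))=\gamma^{2k}p_s(\mathbf j)$. A reduction that is exact for all policies must therefore keep $\Omega(|\mathcal S|^{k})$ scenarios.

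### 5.3 Extension to gap laws

The quantities that motivate JMDPs include quantiles of the gap $G(x,y)=Z(x)-Z(y)$ and the probability of superiority $\mathbb P(G>0)$. The same method preserves them. Let $G'$ denote the gap in the reduced model.

**Theorem 5.7.** *Let $\epsilon,\eta\in(0,1/2)$. Every $(\mathcal J,\pi)$ has a $K$-reduction with $K=O\big(NH\epsilon^{-1}\log^{5/2}(|\mathcal X|H/\eta)\big)$ such that, for all $x,y\in\mathcal X$ and $c\in\mathbb R$,*

$$\mathbb P\big(G(x,y)>c+\eta\big)-\epsilon\ \le\ \mathbb P\big(G'(x,y)>c\big)\ \le\ \mathbb P\big(G(x,y)>c-\eta\big)+\epsilon.$$

*The implied constant is absolute. Some JMDPs require $K\ge1/(2\epsilon+2H\eta)$.*

## 6 A lower bound on running time

Few scenarios do not make the moments cheap to compute by dynamic programming. A *monotone circuit* is built from binary additions, binary multiplications and nonnegative constants. Here its inputs are the probabilities of all scenarios and the rewards. The circuit may depend arbitrarily on the successor states, the policy and $\gamma$. By (2), any number of JIPE-$n$ sweeps from zero forms such a circuit.

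**Theorem 6.1.** *Let $n\ge2$ and $\delta>0$. There are arbitrarily large successor structures, with $n$ actions, at most two scenarios per state, a zero-reward sink, a fixed policy and a state $s_0$, that have the following properties.*

1. *JIPE-$n$ computes the exact moment table in $O(|\mathcal S|^n\log|\mathcal S|)$ operations.*
2. *Every monotone circuit that computes $M((s_0,a_1),\dots,(s_0,a_n))$ for all valid probabilities and rewards has $\Omega(|\mathcal S|^{n-\delta})$ gates.*

The proof is in Appendix B. For $n=2$, this entry is the cross term in the variance of one action gap. The theorem does not cover approximation, or algorithms that use subtraction. Fast matrix multiplication, for example, speeds up related path problems [Cao et al., 2026].

## 7 Conclusion

Under one-step coupling, the moments computed by JIPE-$n$ can be stored in $\tilde\Theta(\min\{|\mathcal S|^{\rho+1},|\mathcal S|/\epsilon\})$ bits and no fewer. A JMDP with few scenarios attains this size, whereas tabulated low-rank features do not. We leave open whether the factors $H$ and $\sqrt{\log|\mathcal S|}$ in Theorem 5.4 are necessary. Our reductions are defined through the true returns, so another open question is whether they can be found faster than by evaluating the original model.

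## Appendix A: Proofs

**Proof of Theorem 4.1.** In Example 1, let each $p_s$ be uniform on a set $F_s\subseteq[L]^\rho$ of size $K_0$. By (3), an $\epsilon$-accurate table determines every $p_s(\mathbf j)$ to within $\Lambda\epsilon\le1/(3K_0)$. It therefore determines every $F_s$. Hence

$$2^{B(\epsilon)}\ge\binom{L^\rho}{K_0}^L\ge(L^\rho/K_0)^{LK_0}.$$

Now take an $\epsilon$-accurate reduction of one such instance. Its hub coins are independent but may be biased. Accuracy of the first moments at the probes gives $|\mathbb E\sigma_{i,j}|\le2\gamma^{-2}\epsilon\le1/(3K_0)$.

Suppose that the reduction drops some $\mathbf j\in F_s$. The first equality in (3) still holds. Every remaining value of $U$ differs from $\mathbf j$, so the product in (3) contains an unpaired coin. Its expectation is then at most $1/(3K_0)$ in absolute value. Accuracy requires it to be at least $1/K_0-\Lambda\epsilon\ge2/(3K_0)$, a contradiction. ∎

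**Proof of Proposition 4.2.** We use the standard trace bound on rank [Alon, 2009]. On $L$ of the hubs, with one action each, the second-moment matrix is $(\gamma^2/4)(I+\mathbf 1\mathbf 1^\top)$. Let $\hat M$ be the corresponding block of the approximation, and put $A=4\gamma^{-2}\hat M-\mathbf 1\mathbf 1^\top$. Then $A$ is entrywise within $\theta=4\gamma^{-2}\epsilon\le1/2$ of $I$. Cauchy–Schwarz on its nonzero eigenvalues gives

$$\operatorname{rank}\hat M+1\ge\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}\ge\frac{L^2/4}{9L/4+L^2\theta^2}=\frac{L}{9+4L\theta^2}.\qquad∎$$

**Proof of Lemma 5.1.** By (2), at a tuple of length $k$,

$$|T_{\mathcal J'}M'-T_{\mathcal J'}M|\le\sum_{I\subseteq[k]}\gamma^{|I|}(1-\gamma)^{k-|I|}|I|\,\|M'-M\|=\gamma k\|M'-M\|.$$

Since $M'=T_{\mathcal J'}M'$, we obtain $\|M'-M\|\le\gamma\|M'-M\|+\|T_{\mathcal J'}M-M\|$. ∎

**Proof of Lemma 5.2.** Draw one step $(R,\Phi)$ from $\mathcal J'$, independently of $Z$, and put

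$$Y_x=(1-\gamma)R(x)+\gamma Z(\Phi(x)).\tag{6}$$

Expanding the product shows that $(T_{\mathcal J'}M)(\mathbf x)=\mathbb E\prod_iY_{x_i}$. Given $Z$, the groups of factors belonging to different states are independent. The group at $s$ has conditional mean $\mathcal J'_sV_{\alpha(\mathbf x,s)}$. Thus

$$(T_{\mathcal J'}M)(\mathbf x)=\mathbb E\prod_s\mathcal J'_sV_{\alpha(\mathbf x,s)}.$$

The same formula with $\mathcal J$ gives $(T_{\mathcal J}M)(\mathbf x)=M(\mathbf x)$. Replacing the factors one state at a time gives (5). The factors of $C_{\mathbf x,s}$ take values in $[0,1]$, and their degrees sum to at most $n-|\alpha(\mathbf x,s)|$. ∎

We use two published results.

**Fact A.1 (Tchakaloff's theorem; see Bayer and Teichmann, 2006).** *Let $\mu$ be a law on scenarios and $f$ a bounded measurable map into $\mathbb R^d$. Some law supported on at most $d+1$ points of the support of $\mu$ gives $f$ the same mean.*

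**Fact A.2 (Banaszczyk, 1998).** *Let $v_1,\dots,v_\ell\in\mathbb R^d$ have Euclidean norm at most $1$, and let $\mathcal K$ be a symmetric convex body of standard Gaussian measure at least $1/2$. There are signs $\sigma_i$ with $\sum_i\sigma_iv_i\in5\mathcal K$.*

**Proof of Theorem 5.3.** Let $\Pi_d$ be the orthogonal projection onto $\mathcal P_d$, and put $f_\alpha(u)=\Pi_{n-|\alpha|}V_\alpha(u)$. We bound the dimension of the span of the values of $f_\alpha$ in two ways.

First, this span lies in $\Pi_{n-|\alpha|}\mathcal P_{|\alpha|}$. Its dimension is therefore at most

$$\min\{\dim\mathcal P_{|\alpha|},\dim\mathcal P_{n-|\alpha|}\}\le(1+|\mathcal X|)^{\lfloor n/2\rfloor}.$$

Second, each monomial in (4) involves at most $N$ distinct variables, each with exponent at most $n$. The dimension is therefore also at most $(1+n|\mathcal X|)^N$.

Hence $f=(f_\alpha)_{|\alpha|\le n}$ takes values in a space of dimension at most $D(1+n|\mathcal X|)^\rho$. For each $s$, apply Fact A.1 to $f$ and $\mathcal J_s$ to obtain $\mathcal J'_s$. Then $(\mathcal J'_s-\mathcal J_s)V_\alpha$ is orthogonal to $\mathcal P_{n-|\alpha|}$ for every $\alpha$. Every term of (5) vanishes, and Lemma 5.1 gives $M'=M$. ∎

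The next lemma is the halving argument of Phillips and Tai [2020], in the form that we need.

**Lemma A.3.** *Let $\mu$ be a law on scenarios, and let $v$ be a measurable map into the unit ball of a Hilbert space. Let $w_1,\dots,w_m$ lie in the same ball. For every $K\ge1$, there are $u_1,\dots,u_K$ in the support of $\mu$ such that*

$$\max_j\Big|\frac1K\sum_{i=1}^K\langle v(u_i),w_j\rangle-\int\langle v,w_j\rangle\,d\mu\Big|\le\frac{21\sqrt{\ln(4m+4)}}K.$$

*Proof.* Project $v$ onto the span of the $w_j$. By Fact A.1 and rounding of the weights, its mean is within $1/K$ of its average over some list of $K2^h$ support points, for $h$ large enough.

Consider any such list of even length $\ell$. Apply Fact A.2 to the vectors $(v(u_i),1)/\sqrt2$ and the body

$$\mathcal K=\{(z,z_0):\ |z_0|\le\tau,\ |\langle z,w_j\rangle|\le\tau\text{ for all }j\},\qquad\tau=\sqrt{2\ln(4m+4)}.$$

Its Gaussian measure is at least $1-2(m+1)e^{-\tau^2/2}=1/2$. With $\Delta=10\sqrt{\ln(4m+4)}$, we obtain signs satisfying

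$$\Big|\sum_i\sigma_i\Big|\le\Delta,\qquad\Big|\sum_i\sigma_i\langle v(u_i),w_j\rangle\Big|\le\Delta\quad\text{for all }j.$$

Flipping at most $\Delta/2$ signs makes exactly half of them positive and raises the second bound to at most $2\Delta$. Keeping the positive half changes each average by at most $2\Delta/\ell$. Repeat until $K$ points remain. The total error is at most $1/K+\sum_{i\ge1}2\Delta/(K2^i)=(1+2\Delta)/K$. ∎

**Proof of Theorem 5.4.** Choose the laws $\mathcal J'_s$ in increasing order of $s$. When $s$ is reached, every $C_{\mathbf x,s}$ is already determined.

Work in the direct sum of $D$ copies of $L^2$, and let $v(u)=D^{-1/2}(V_\alpha(u))_{|\alpha|\le n}$. For each tuple $\mathbf x$ in which $s$ occurs, let $w_{\mathbf x}$ equal $C_{\mathbf x,s}$ in block $\alpha(\mathbf x,s)$ and zero elsewhere. All these vectors have norm at most $1$. The number $m$ of tuples is less than $(|\mathcal X|+1)^n$, so $\ln(4m+4)\le n\ln(2|\mathcal X|+2)$.

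Let $\mathcal J'_s$ be uniform on the list from Lemma A.3. Each term of (5) then has absolute value at most

$$\delta=21\sqrt{Dn\ln(2|\mathcal X|+2)}/K.$$

A tuple of length $k$ has at most $k$ terms, so $\|T_{\mathcal J'}M-M\|\le\delta$. By Lemma 5.1, every entry has error at most $nH\delta$. ∎

**Proof of Theorem 5.5.** Theorem 4.1 gives the lower bounds on $B$ and $K$. Theorems 5.3 and 5.4 give the upper bounds on $K$.

To bound $B(\epsilon)$ from above, take an $(\epsilon/2)$-accurate reduction with $K=K(\epsilon/2)$, and put $\delta=\epsilon/(6nH)$. Round its rewards to within $\delta$. Round its scenario laws and each $\pi(\cdot\mid s)$ to within $\delta$ in total variation. Since $K=O(|\mathcal S|^\rho)$, the rounded model and policy can be written with $O(|\mathcal S|K\log(|\mathcal S|/\epsilon))$ bits.

Couple one step of the rounded and unrounded models. A tuple of length $k$ uses at most $k$ scenarios and $k$ next actions, so these draws all agree except with probability at most $2k\delta$. When they agree, rounding the rewards changes the product of the $k$ factors (6) by at most $k\delta$. The table of the reduction thus has residual at most $3\delta$ under the rounded operator. The proof of Lemma 5.1 applies to that operator and bounds the added error by $3nH\delta=\epsilon/2$. The decoder outputs the table of the rounded model.

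Finally, Theorem 5.3 shows that every table arises from one of finitely many successor structures, each with $O(|\mathcal S|^{\rho+1})$ real parameters. The table is the unique solution of a linear system whose coefficients are polynomial in those parameters. The set of tables is therefore semialgebraic, of dimension $O(|\mathcal S|^{\rho+1})$. By (3), an affine image of this set contains a product of $L$ simplices of dimension $L^\rho-1$. This gives the matching lower bound. ∎

**Proof of Theorem 5.7.** For laws on $\mathbb R$, write $F\approx_{\eta,\epsilon}F'$ if $F((c,\infty))\le F'((c-\eta,\infty))+\epsilon$ for all $c$, and likewise with $F$ and $F'$ exchanged. The parameters add along chains of this relation. For families of laws indexed by $\mathcal X^2$, require the relation at every index.

Let $F$ and $F'$ be the families of gap laws of $\mathcal J$ and $\mathcal J'$. For any family $E$, define $(\mathcal GE)(x,y)$ as the law of

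$$(1-\gamma)(R(x)-R(y))+\gamma\tilde G,$$

where $(R,\Phi)$ is one step of $\mathcal J'$ and, given that step, $\tilde G\sim E(\Phi(x),\Phi(y))$. Then $\mathcal GF'=F'$. Since $\mathcal G$ forms mixtures of affine images with slope $\gamma$, it turns $\approx_{\eta,\epsilon}$ into $\approx_{\gamma\eta,\epsilon}$. Also, $(\mathcal GF)(x,y)$ is the law of $Y_x-Y_y$ in (6). If the step is drawn from $\mathcal J$ instead, this law is $F(x,y)$.

*One step.* Put $Q=\lceil4H/\eta\rceil$, $\hat Y_x=\lfloor QY_x\rfloor$ and $b=\lceil\log_2(2Q+1)\rceil$. Take $2^b$ consecutive integers containing $-Q,\dots,Q$, and consider their dyadic blocks. Let $f_i$ be the indicator vector of the blocks containing $i$. Let $g_c$ be the indicator vector of the maximal blocks contained in $\{i:i>c\}$. Both have norm at most $\sqrt{b+1}$, and $f_i^\top g_c=\mathbf 1\{i>c\}$.

Replace the scenario laws one state at a time. At state $s$, consider $x=(s,a)$, any $y$, and any integer $c$ with $|c|\le Q+1$. Given the scenario $u$ at $s$, the probability of $\hat Y_x-\hat Y_y>c$ is an inner product in vector-valued $L^2$:

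- If $y$ is at another state, it equals $\big\langle\mathbb E[f_{\hat Y_x}\mid Z,u],\ \mathbb E[g_{\hat Y_y+c}\mid Z]\big\rangle$, by conditional independence.
- If $y$ is at $s$, it equals $\big\langle\mathbb E[f_{\hat Y_x-\hat Y_y}\mid Z,u],\ g_c\big\rangle$.

The first arguments comprise $N+N^2$ functions of $u$, and the second arguments do not depend on $u$. Concatenate and normalize as in the proof of Theorem 5.4, and apply Lemma A.3 with $m\le|\mathcal X|^2(2Q+3)$.

Kolmogorov distance is invariant under negation, so this also controls the pair $(y,x)$. Each pair is affected by at most two replacements. Hence every law of $\hat Y_x-\hat Y_y$ moves in Kolmogorov distance by at most

$$\delta=42(b+1)\sqrt{(N+N^2)\ln(4m+4)}/K.$$

Rounding changes $Y_x-Y_y$ by less than $1/Q$. Therefore $\mathcal GF\approx_{2/Q,\delta}F$.

*Iteration.* It follows that $\mathcal G^{t+1}F\approx_{2\gamma^t/Q,\delta}\mathcal G^tF$ for all $t$. Any two laws on $[-1,1]$ satisfy $\approx_{2,0}$, so $\mathcal G^TF\approx_{2\gamma^T,0}F'$. Summing gives

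$$F\approx_{2H/Q+2\gamma^T,\ T\delta}F'.$$

Take $T=\lceil H\ln(4/\eta)\rceil$, and choose $K$ so that $T\delta\le\epsilon$. This proves the upper bound.

*Lower bound.* Let one state pay a uniform reward in $[0,1]$ and move to a zero-reward sink. Its gap against the sink is uniform on $[0,1/H]$. In a $K$-reduction this gap has an atom of mass at least $1/K$. The stated inequalities bound every atom by $2\epsilon+2H\eta$. ∎

## Appendix B: Proof of Theorem 6.1

Fix an integer $q$ with $nq/(q+2)>n-\delta$, and let $\nu\to\infty$. Divide the index set $I=[n]\times[q]$ into $n$ groups by its first coordinate. Define

$$P(\xi)=\sum_{c\in[\nu]^I}\ \prod_{\{i,j\}\subseteq I,\ i\ne j}\xi_{ij}(c_i,c_j),$$

where the $\xi_{ij}(b,b')$ are distinct variables.

**Fact B.1 (Schnorr, 1976).** *Suppose that a polynomial has $m$ monomials, all with positive coefficients. Suppose also that any of these monomials which divides the product of two of them equals one of the two. Then every monotone circuit for the polynomial has at least $m-1$ additions.*

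The polynomial $P$ satisfies this condition. Indeed, if $c''\notin\{c,c'\}$, there is a pair $\{i,j\}$ on which $c''$ differs from both $c$ and $c'$. The corresponding variable of $c''$ occurs in neither of the other two monomials. Thus $P$ needs at least $\nu^{nq}-1$ gates.

**Step 1: A program for $P$.** Consider $n$ *lanes*. Each holds a string over $[\nu]$ of length at most $q+2$, initially empty. There are two kinds of instruction.

- A *move* replaces the string $v$ in one lane by any $v'$ with $A(v,v')\ne0$, and multiplies the weight of the run by $A(v,v')$. The matrix $A$ has $O(\nu^{q+2})$ nonzero entries, each equal to $1$ or to a variable $\xi$.
- A *test* discards the run unless two specified lanes hold the same string.

Suppose that lane 2 is empty and that $c_i,c_j$ occur in strings of length $q$ held by other lanes. We can then *apply* the factor $\xi_{ij}(c_i,c_j)$ as follows. Lane 2 guesses a pair $(b,b')$ with weight $\xi_{ij}(b,b')$. The lane holding $c_i$ appends an arbitrary pair, and lane 2 prepends an arbitrary string of length $q$ with $b$ in the position of $c_i$. The two lanes are tested and then delete what they added. Exactly one choice survives if $b=c_i$, and none otherwise. We check $b'=c_j$ in the same way and empty lane 2.

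The program is as follows.

1. Each lane $g\ne2$ guesses the values of group $g$. Apply all factors that avoid group 2.
2. Lane 2 guesses a string of length $q$ and is tested against lane 1. Both now hold group 1.
3. Each of these two lanes overwrites group 1 with its own guess of group 2. Lane 1 treats positions $j=1,\dots,q$ in increasing order, and lane 2 in decreasing order. At position $j$, a lane appends its guess of $c_{2,j}$. By diagonal moves, it multiplies by the factors between $(1,i)$ and $(2,j)$, for $i\ge j$ in lane 1 and for $i<j$ in lane 2. The required symbols are still present. The lane then moves the guess into position $j$.
4. Test lanes 1 and 2, and empty lane 2. Apply all factors that meet group 2 and avoid group 1.

The surviving runs correspond bijectively to the assignments $c$, and each factor is used once. Their total weight is $P$. The number of instructions depends only on $n$ and $q$.

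**Step 2: A JMDP for the program.** Before each instruction, and after the last, create one state for each lane and string. At $s_0$, action $a_i$ leads to the empty string of lane $i$. The policy is uniform on $\{a_1,a_2\}$.

To implement a move, give the idle lanes the identity matrix. Label the nonzero entries of each row by distinct binary words of a common length $h=O(\log\nu)$. Starting from a string, a branch descends the prefix tree of these words by fair coins, and enters the sink if it leaves the tree. From the leaf for $(v,v')$, it proceeds to $v'$ with probability $A(v,v')$ and to the sink otherwise. These states are private to the lane, and actions have no effect in them.

To implement the $\ell$th test, on lanes $i$ and $j$, send the string $v$ of both lanes to a common *meeting state* $(\ell,v)$. With probability $\eta_\ell$, its scenario sends $a_1$ to string $v$ of lane $i$ and the other actions to string $v$ of lane $j$. Otherwise it sends all actions to the sink. The remaining lanes wait for two steps in private states.

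The final states of lane $i$ pay $w_i$ and lead to the sink. Set all other rewards to zero. There are $O(\nu^{q+2}\log\nu)$ states, and every branch reaches the sink in $O(\log\nu)$ steps. A JIPE-$n$ sweep costs $O(|\mathcal S|^n)$ operations, which proves the first claim.

The target moment is a polynomial in $\xi$, $\eta$ and $w$, to which only histories with all branches reaching final states contribute. Its coefficient $F$ of $w_1\cdots w_n$ collects those in which the branches end in distinct lanes. In such a history, no two branches ever share a state-action pair.

Suppose that each lane holds one branch just before test $\ell$. The exponent of $\eta_\ell$ is then $1$ if the tested strings agree, and $2$ otherwise. If they agree, the two branches must choose different actions, which has probability $1/2$. Each lane then holds one branch again.

By induction over the tests, the lexicographically least exponent vector of $\eta$ in $F$ is $(1,\dots,1)$, and its histories are those that follow surviving runs. Each move contributes a factor $2^{-nh}$, each test contributes $1/2$, and all runs have the same duration. The coefficient of $\prod_\ell\eta_\ell$ in $F$ is therefore a positive multiple of $P$.

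**Step 3: Extracting $P$.** A monotone circuit for the moment specializes to one with inputs $\xi$, $1-\xi$, $\eta_\ell$, $1-\eta_\ell$ and $w_i$. At every gate, keep the coefficients of the $2^n$ multilinear monomials in $w$. This yields a monotone circuit for $F$ that is larger by a factor $O(3^n)$.

Next, choose a set of the remaining variables, and replace the polynomial at every gate by its part of least total degree in those variables. By induction over the gates, this part is strictly positive on the open unit cube unless the gate is identically zero. No cancellation can therefore occur. A product gate multiplies the two least parts. A sum gate keeps one of them or adds them. The complement of a chosen variable becomes $1$. Thus the circuit stays monotone and does not grow.

Apply this operation to $\eta_1,\eta_2,\dots$ in turn, and then to all the $\xi$ together. The last application leaves the output unchanged, because $P$ is homogeneous. No complemented input remains. Setting every $\eta_\ell=1$ and rescaling gives a monotone circuit for $P$. By Fact B.1, the original circuit has $\Omega(\nu^{nq})=\Omega(|\mathcal S|^{n-\delta})$ gates. ∎
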